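# Residual Bounds for SGD with Filter: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD with Filter (SGDF) mixes the current gradient with a momentum average through a data-dependent gain raised to a power $\gamma_t$. Its main guarantee, stated by Yao et al., is an $\mathcal O(\log T/\sqrt T)$ rate on smooth non-convex objectives. We prove this rate in a few lines for the schedule $\gamma_t=\gamma_0/\sqrt t$ of their convergence section. One scalar inequality puts the filtered gradient within $\mathcal O(\gamma_t)$ of the raw gradient, and the descent argument for plain SGD does the rest. A second short argument covers arbitrary gains of bounded total variation, a condition that the original proof uses without listing it. Some restriction on the gain is unavoidable: we show that the guarantee is false for every constant exponent, including the default $\gamma=\frac12$. The same two estimates give the convex regret bound.

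## 1. Introduction

Momentum reduces the noise in a stochastic gradient by averaging it with its predecessors. When the averaging weights are fixed in advance, its convergence is well understood [3, 4]. Weights computed from the current gradient are harder to analyze, because they are correlated with the noise that they multiply.

SGDF, proposed by Yao et al. [1], uses weights of this kind. We take as their main theorem the non-convex guarantee [1, Theorem 3.2]. It states that, for step sizes $\alpha_t=\alpha/\sqrt t$ and all $T\ge1$,

$$
\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{C_7\alpha^2(\log T+1)+C_8}{\alpha\sqrt T},\tag{1}
$$

where $C_7,C_8$ do not depend on $T$, and $C_7$ does not depend on the dimension $d$.

The original proof introduces an extrapolated sequence of iterates and estimates the resulting cross terms over several pages. It also uses four conditions that are absent from the statement:

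1. The gain takes only the values $0$ and $1$.
2. The gain is independent of the current noise.
3. The gain has bounded total variation.
4. The step sizes satisfy an inequality which, as $t\to\infty$, forces $\beta_1\le\frac13$.

Moreover, the statement does not specify the exponent. The section containing it introduces $\gamma_t=\gamma_0/\sqrt t$ for the convex case, whereas the algorithm's default is $\gamma=\frac12$.

We compare SGDF directly with plain SGD and settle both readings. Our contributions are these:

- We prove (1) for $\gamma_t=\gamma_0/\sqrt t$, all $\beta_1,\beta_2\in[0,1)$ and all $\alpha>0$, using none of the four conditions (Theorem 3.4(a)). The whole proof is Appendix B.1 and the first two paragraphs of Appendix D.
- We prove (1) for arbitrary gains under condition 3 alone (Theorem 3.4(b)). This covers the setting of the original proof.
- We show that (1) is **false** for a constant exponent under the listed hypotheses (Theorem 2.3), so that reading has no proof.
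- We recover the convex bound [1, Theorem 3.1] with its original constants (Theorem 3.3).

## 2. The Power Scaling Dilemma

### 2.1. Gain and Residual

Products, quotients and powers of vectors are element-wise, and $\|\cdot\|$ is the Euclidean norm. We write $\beta=\beta_1$ and $b=\beta/(1-\beta)$. As in the proofs of [1], $g_t$ is the stochastic gradient at $\theta_t$.

**Definition 2.1 (SGDF).** Fix $\theta_1\in\mathbb R^d$, $\beta,\beta_2\in[0,1)$, $\alpha,\varepsilon>0$ and exponents $\gamma_t>0$. Let $\alpha_t=\alpha/\sqrt t$ and $m_0=s_0=0$. For $t\ge1$,

$$
\begin{aligned}
m_t&=\beta m_{t-1}+(1-\beta)g_t, & \hat m_t&=\frac{m_t}{1-\beta^t},\\
s_t&=\beta_2s_{t-1}+(1-\beta_2)(g_t-m_t)^2, & \hat s_t&=\frac{(1-\beta)(1-\beta^{2t})}{(1+\beta)(1-\beta_2^t)}\,s_t,\\
r_t&=g_t-\hat m_t, & K_t&=\frac{\hat s_t}{\hat s_t+r_t^2+\varepsilon},\\
\hat g_t&=\hat m_t+W_tr_t,\quad W_t=K_t^{\gamma_t}, & \theta_{t+1}&=\theta_t-\alpha_t\hat g_t.
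\end{aligned}
$$

We call $r_t$ the *residual* and $W_t\in[0,1]^d$ the *gain*. The deviation from plain SGD is

$$
e_t=g_t-\hat g_t=(1-W_t)r_t .
$$

With $q_t=g_t-m_t$, the definitions give

$$
r_t=q_t-\beta^t\hat m_t,\qquad q_t=b\,(m_t-m_{t-1}).\tag{2}
$$

The vector $\hat m_t$ is a convex combination of $g_1,\dots,g_t$. Each coordinate of $\hat g_t$ lies between those of $g_t$ and $\hat m_t$. Hence, if $\|g_t\|\le G$ for all $t$,

$$
\|m_t\|\le\|\hat m_t\|\le G,\qquad \|e_t\|\le\|r_t\|\le2G,\qquad\|\hat g_t\|^2\le2G^2.\tag{3}
$$

The hypotheses of [1, Theorem 3.2] are as follows.

**Assumption 2.2.**

1. *Bounded variables.* The iterates stay in a fixed bounded set.
2. *Unbiased noise.* The variables $\zeta_t=g_t-\nabla f(\theta_t)$ are independent, with $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|^2\le\sigma^2$.
3. *Bounded gradients.* $\|\nabla f(\theta_t)\|\le G$ and $\|g_t\|\le G$ for all $t$.
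4. *Function properties.* $f$ is bounded below and $\nabla f$ is $L$-Lipschitz.

In [1], independence is written for pairs of times but is used to make $\zeta_t$ independent of $\theta_t$. We therefore read it as joint independence. Appendix E shows that pairwise independence also suffices.

### 2.2. A Constant Exponent

According to [1, Appendix B.4], convergence requires only that the gain lie in $[0,1]$. The next result, proved in Appendix A, shows that this is not enough.

**Theorem 2.3.** *Fix $\alpha,\varepsilon>0$, $\beta\in(0,1)$, $\beta_2\in[0,1)$ and $\gamma_t\equiv\gamma>0$. There are $M>0$ and $p\in(0,1)$ such that the one-dimensional problem*

$$
f(\theta)=\tfrac12(\theta+Mp)^2,\qquad g_t=\theta_t+MB_t,\qquad\theta_1=0,
$$

*with i.i.d. $B_t\sim\mathrm{Bernoulli}(p)$, satisfies Assumption 2.2 and has $\inf_{t\ge1}\mathbb E[f'(\theta_t)^2]>0$.*

In the excluded case $\beta=0$, SGDF is plain SGD. Otherwise, a rare large gradient receives a different gain from the small residuals that follow it, so $e_t$ keeps a nonzero mean. The question is then which properties of the gain make $e_t$ harmless.

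## 3. Method

We give two answers, each valid on every sample path. Both are proved in Appendix B.

### 3.1. Size of the Deviation

The bound $1-K^\gamma\le\gamma\log(1/K)$ suggests that $e_t=\mathcal O(\gamma_t)$. The obstacle is that $K_t$ has no positive lower bound. However, $s_t$ includes the current $q_t^2$, so $K_t$ can be close to zero only where $q_t$ is too. We therefore bound the product $(1-W_t)q_t$ as a whole.

**Lemma 3.1.** *If $\|g_t\|\le G$ for all $t$, then*

$$
\|e_t\|\le A\gamma_t+G\beta^t,\qquad A=\frac{\sqrt{4G^2+d\varepsilon}}{(1-\beta)\sqrt{1-\beta_2}}.
$$

### 3.2. Cancellation of Residuals

By (2), the residuals nearly telescope, so they cancel against any slowly varying sequence. The next lemma isolates the summation by parts in the convex proof of [1]. We apply it in the non-convex case as well.

**Lemma 3.2.** *If $\|g_t\|\le G$ for all $t$, then for any $u_1,\dots,u_T\in\mathbb R^d$,*

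$$
\sum_{t\le T}\langle u_t,r_t\rangle\le bG\Big(2\max_{t\le T}\|u_t\|+\sum_{t<T}\|u_{t+1}-u_t\|\Big).
$$

### 3.3. Convex and Non-convex Convergence Analysis

The following theorems are proved in Appendices C and D. Neither depends on the other or on Theorem 2.3.

**Theorem 3.3 (Convex case).** *Let each $f_t$ be convex, with $g_t=\nabla f_t(\theta_t)$, $\|g_t\|_\infty\le G_\infty$ and $\|\theta_t-\theta^*\|_\infty\le D_\infty$. For any exponents, $R(T)=\sum_{t\le T}(f_t(\theta_t)-f_t(\theta^*))$ satisfies*

$$
R(T)\le d\Big(\frac{D_\infty^2}{2\alpha}+\alpha G_\infty^2\frac{1+\beta}{1-\beta}\Big)\sqrt T+bG_\infty D_\infty\sum_{i=1}^d\Big(2+\sum_{t<T}|W_{t+1,i}-W_{t,i}|\Big).
$$

*If $\gamma_t=\gamma_0/\sqrt t$, then $R(T)\le\mathcal O(\sqrt T)$.*

This is the bound of [1, Theorem 3.1], whose proof writes $K_t$ for the applied gain $W_t$.

**Theorem 3.4 (Non-convex case; main theorem).** *Suppose that items 2–4 of Assumption 2.2 hold, and let $\Delta=f(\theta_1)-\inf f$.*

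*(a) If $\gamma_t=\gamma_0/\sqrt t$ with $\gamma_0>0$, then (1) holds for all $T\ge1$ with*

$$
C_7=2LG^2,\qquad C_8=2\Delta+6\alpha A^2\gamma_0^2+2\alpha bG^2 .
$$

*(b) Let the exponents be arbitrary or, more generally, let $W_t\in[0,1]^d$ be any measurable function of $g_1,\dots,g_t$. If $S=\mathbb E\sum_{t\ge1}\|W_{t+1}-W_t\|_1$ is finite, then (1) holds for all $T\ge1$ with*

$$
C_7=(1+\sqrt2\,b)LG^2,\qquad C_8=\Delta+\alpha bG^2(3+S).
$$

In both parts $C_7$ is independent of $d$ and $T$, and $C_8$ is independent of $T$. The quantity $S$ plays the role of $S_{\rm total}$, which enters $C_8$ at the end of [1, Appendix D].

## 4. Comparison of the Proofs

Table 1 lists what each argument uses. The extrapolated iterate $\theta_t+b(\theta_t-\theta_{t-1})$ of [1] is designed for pure momentum. When a gain is present, its increment contains both $g_t$ and $g_{t-1}$ with random coefficients, and these produce the cross terms. In the decomposition $\hat g_t=g_t-e_t$, the raw gradient has coefficient one and the gain occurs only in $e_t$. Since $e_t$ is handled path by path, its correlation with the noise is irrelevant.

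**Table 1.** Ingredients of the non-convex proofs.

| Ingredient | [1, Appendix D] | Theorem 3.4(a) | Theorem 3.4(b) |
|---|---|---|---|
| Extrapolated iterates | yes | no | no |
| Products of consecutive gradients | yes | no | no |
| Gain in $\{0,1\}$ | yes | no | no |
| Gain independent of current noise | yes | no | no |
| Bounded variation of the gain | yes | no | yes |
| Restriction on $\beta_1$ | yes | no | no |

## 5. Related Works

The closest work is [1]. An earlier preprint [2] states the same rate for a variant with gain $2K_t$. We know of no other proof of (1) for SGDF.

Our descent step is the standard one of Ghadimi and Lan [5], with the bias absorbed as in Ajalloeian and Stich [6]. The convex telescoping sum is Zinkevich's [7]. Gitman et al. [4] and Imaizumi and Iiduka [8] analyze quasi-hyperbolic momentum whose weight on the past tends to zero. Their weights are prescribed scalars, and Lemma 3.1 supplies the corresponding control for the random, coordinate-wise gain of SGDF. Bounding a second-moment average by its newest term is familiar from Adam [9]. Variation terms like the one in Theorem 3.4(b) appear for adaptive step sizes in Chen et al. [10].

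Rare large gradients underlie known counterexamples for Adam [11] and for clipping [12]. Dereich et al. [13] show that asymmetric data bias the limit of Adam on quadratics. Theorem 2.3 carries this idea over to SGDF. Appendix E uses perturbed iterates [14], with damping in place of the restarts that Koloskova et al. [15] use for correlated noise.

## 6. Discussion and Future Work

The proof of Theorem 3.4(a) uses the schedule only through $\sum_t\alpha_t\gamma_t^2<\infty$. It therefore covers $\gamma_t=\gamma_0t^{-a}$ for every $a>\frac14$. For a constant exponent it gives (1) with an added term $2A^2\gamma^2$, and Theorem 2.3 shows that some non-vanishing term is necessary.

The counterexample uses skewed noise, and we leave open whether a constant exponent converges under symmetric noise. Our results do not bear on the experiments of [1] or on its separate continuous-time analysis of fixed momentum.

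## 7. Conclusion

With a decaying exponent, SGDF is plain SGD plus a small deviation, and its non-convex rate follows from one scalar inequality. For gains of bounded variation, one summation by parts suffices. With a constant exponent and no further hypothesis, convergence can fail.

# Appendix

## A. Failure of a Constant Exponent (Theorem 2.3)

The noise $\zeta_t=M(B_t-p)$ is i.i.d., centered and bounded. The function $f$ is nonnegative and $1$-smooth. The update is

$$
\theta_{t+1}=(1-\alpha_t)\theta_t+\alpha_t(e_t-MB_t).\tag{4}
$$

**1. The iterates are bounded.** For a sequence $x$, write $\bar x_t=\frac{1-\beta}{1-\beta^t}\sum_{j=1}^t\beta^{t-j}x_j$. Then

$$
r_t=(\theta_t-\bar\theta_t)+M(B_t-\bar B_t).
$$

Let $\Theta_t=\max_{j\le t}|\theta_j|$, so that $|\hat g_j|\le\Theta_t+M$ for $j\le t$. The indices $1,\dots,j$ have total weight at most $\beta^{t-j}$ in $\bar\theta_t$. Hence

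$$
|\theta_t-\bar\theta_t|\le\sum_{j<t}\beta^{t-j}|\theta_{j+1}-\theta_j|\le\eta_t(\Theta_t+M),\qquad\eta_t=\sum_{j<t}\beta^{t-j}\alpha_j\to0.\tag{5}
$$

After a deterministic time, $\alpha_t\le1$ and $\eta_t\le\frac12$. From then on $|e_t-MB_t|\le|r_t|+M\le(\Theta_t+5M)/2$, so (4) gives $\Theta_{t+1}\le\max(\Theta_t,5M)$. Each of the finitely many earlier steps satisfies $\Theta_{t+1}\le\Theta_t+\alpha(\Theta_t+M)$. Thus $\theta_t$, $g_t$ and $f'(\theta_t)$ are bounded by a deterministic constant, and Assumption 2.2 holds.

**2. The mean gradient converges.** Extend $(B_t)$ to an i.i.d. sequence indexed by $\mathbb Z$, and let $\lambda=(1-\beta)(1-\beta_2)/(1+\beta)$. With the convention $0^0=1$, define the stationary sequences

$$
\rho_t=M\Big(\beta B_t-(1-\beta)\sum_{k\ge1}\beta^kB_{t-k}\Big),\qquad
\tau_t=\lambda\sum_{j\ge0}\beta_2^j\rho_{t-j}^2,\qquad
w_t=\Big(\frac{\tau_t}{\tau_t+\rho_t^2+\varepsilon}\Big)^\gamma .
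$$

The limits in this paragraph are uniform over sample paths. We have $|M(B_t-\bar B_t)-\rho_t|\le M\beta^t$, so (5) gives $r_t-\rho_t\to0$, and (2) gives $q_t-\rho_t\to0$. Summing the bounded differences $q_j^2-\rho_j^2$ with geometric weights gives $\hat s_t-\tau_t\to0$. Since $\varepsilon>0$, the map $(r,s)\mapsto(s/(s+r^2+\varepsilon))^\gamma$ is uniformly continuous on bounded subsets of $\mathbb R\times[0,\infty)$. Therefore $e_t-(1-w_t)\rho_t\to0$.

As $\mathbb E\rho_0=0$, we obtain $\mathbb Ee_t\to\mu:=-\mathbb E[w_0\rho_0]$. By (4),

$$
\mathbb Ef'(\theta_{t+1})=(1-\alpha_t)\,\mathbb Ef'(\theta_t)+\alpha_t\,\mathbb Ee_t .
$$

Since $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, it follows that $\mathbb Ef'(\theta_t)\to\mu$.

**3. The limit is nonzero for suitable $M,p$.** Expanding $\rho_0$ and using $(1-\beta)\sum_{k\ge1}\beta^k=\beta$ gives

$$
\frac{\mu}{Mp}=(1-\beta)\sum_{k\ge1}\beta^k\Big(\mathbb E[w_0\mid B_{-k}=1]-\mathbb E[w_0\mid B_0=1]\Big).
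$$

For fixed $M$, the variable $w_0\in[0,1]$ is a function of $(B_0,B_{-1},\dots)$ that is continuous in the product topology and does not involve $p$. As $p\to0$, $\mathbb E[w_0\mid B_{-k}=1]$ therefore tends to the value of $w_0$ on the sequence whose only $1$ is at $-k$. With $a_0=\beta^2$ and $a_k=(1-\beta)^2\beta^{2k}$ for $k\ge1$, this value is

$$
\omega_k=\bigg(1+\frac{a_k+\varepsilon/M^2}{\lambda\sum_{j=0}^k\beta_2^{k-j}a_j}\bigg)^{-\gamma}.
$$

By dominated convergence,

$$
\lim_{p\to0}\frac{\mu}{Mp}=H(M):=(1-\beta)\sum_{k\ge1}\beta^k(\omega_k-\omega_0).
$$

- If $\beta_2>0$, let $M\to\infty$. Then $\omega_0\to(1+1/\lambda)^{-\gamma}$. Every $\omega_k$ with $k\ge1$ has a strictly larger limit, because $\sum_{j\le k}\beta_2^{k-j}a_j>a_k$. By dominated convergence, $H(M)>0$ for large $M$.
- If $\beta_2=0$, then $\omega_k=(1+1/\lambda+\varepsilon/(\lambda M^2a_k))^{-\gamma}$. Since $a_k<a_0$ for $k\ge1$, we have $H(M)<0$ for every $M$.

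Fix $M$ with $H(M)\neq0$, and then $p$ so small that $\mu\ne0$.

**4. The infimum is positive.** Jensen's inequality gives $\liminf_t\mathbb E[f'(\theta_t)^2]\ge\mu^2>0$. For each fixed $t$, the event $B_1=\dots=B_{t-1}=0$ forces $\theta_t=0$, so $\mathbb E[f'(\theta_t)^2]\ge(1-p)^{t-1}M^2p^2>0$. These two facts prove the theorem. ∎

## B. Residual Bounds (Section 3)

### B.1. Proof of Lemma 3.1

Let $c=(1-\beta)\sqrt{1-\beta_2}$. Since $s_t\ge(1-\beta_2)q_t^2$ and $1-\beta^{2t}\ge1-\beta^2$, we have $\hat s_t\ge c^2q_t^2$. Recall that $1-e^{-x}\le x$ and $\log(1+x)\le\sqrt x$ for $x\ge0$. In each coordinate where $q_t\ne0$,

$$
1-W_t\le\gamma_t\log\frac1{K_t}=\gamma_t\log\Big(1+\frac{r_t^2+\varepsilon}{\hat s_t}\Big)\le\frac{\gamma_t\sqrt{r_t^2+\varepsilon}}{c\,|q_t|}.
$$

Hence $(1-W_t)|q_t|\le\gamma_t\sqrt{r_t^2+\varepsilon}/c$ in every coordinate. Summing squares and using $\|r_t\|\le2G$ gives $\|(1-W_t)q_t\|\le A\gamma_t$. By (2) and (3), $e_t$ differs from $(1-W_t)q_t$ by a vector of norm at most $G\beta^t$. ∎

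### B.2. Proof of Lemma 3.2

By (2) and $m_0=0$,

$$
\sum_{t\le T}\langle u_t,r_t\rangle=b\langle u_T,m_T\rangle-b\sum_{t<T}\langle u_{t+1}-u_t,m_t\rangle-\sum_{t\le T}\beta^t\langle u_t,\hat m_t\rangle .
$$

Apply Cauchy–Schwarz, (3) and $\sum_{t\ge1}\beta^t=b$. ∎

## C. Convex Online Learning (Theorem 3.3)

Let $x_t=\theta_t-\theta^*$. Convexity gives $R(T)\le\sum_t\langle g_t,x_t\rangle$. Fix one coordinate and drop its index, so that $|\hat g_t|\le G_\infty$. The update gives

$$
g_tx_t=\frac{x_t^2-x_{t+1}^2}{2\alpha_t}+\frac{\alpha_t}2\hat g_t^2+e_tx_t .
$$

Since $1/\alpha_t$ increases and $\sum_{t\le T}\alpha_t\le2\alpha\sqrt T$, the first two terms sum to at most $(D_\infty^2/(2\alpha)+\alpha G_\infty^2)\sqrt T$.

For the last term, apply Lemma 3.2 in dimension one to $u_t=(1-W_t)x_t$. We have $|u_t|\le D_\infty$ and $|u_{t+1}-u_t|\le D_\infty|W_{t+1}-W_t|+\alpha_tG_\infty$, so

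$$
\sum_{t\le T}e_tx_t\le bG_\infty D_\infty\Big(2+\sum_{t<T}|W_{t+1}-W_t|\Big)+2b\alpha G_\infty^2\sqrt T .
$$

Sum over coordinates and use $1+2b=(1+\beta)/(1-\beta)$ to obtain the first claim.

If $\gamma_t=\gamma_0/\sqrt t$, Lemma 3.1 with $d=1$ and $G=G_\infty$ instead gives $\sum_{t\le T}e_tx_t\le D_\infty(2A\gamma_0\sqrt T+bG_\infty)$. This proves the second claim. ∎

## D. Non-convex Stochastic Optimization (Theorem 3.4)

**Descent.** Write

$$
h_t=\nabla f(\theta_t),\qquad Q_T=\sum_{t\le T}\alpha_t\mathbb E\|h_t\|^2,\qquad\Lambda_T=\sum_{t\le T}\alpha_t^2\le\alpha^2(\log T+1).
$$

Since $\sum_{t\le T}\alpha_t\ge\alpha\sqrt T$, it suffices to prove $Q_T\le C_7\Lambda_T+C_8$. Smoothness and (3) give

$$
f(\theta_{t+1})\le f(\theta_t)-\alpha_t\langle h_t,\,h_t+\zeta_t-e_t\rangle+LG^2\alpha_t^2 .
$$

The vector $h_t$ is a function of $\zeta_1,\dots,\zeta_{t-1}$, so $\mathbb E\langle h_t,\zeta_t\rangle=0$. Taking expectations and summing,

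$$
Q_T\le\Delta+LG^2\Lambda_T+\mathbb E\sum_{t\le T}\alpha_t\langle h_t,e_t\rangle.\tag{6}
$$

**Part (a).** By Lemma 3.1,

$$
\langle h_t,e_t\rangle\le\tfrac12\|h_t\|^2+\tfrac12\|e_t\|^2\le\tfrac12\|h_t\|^2+A^2\gamma_0^2/t+G^2\beta^{2t}.
$$

Since $\sum_{t\ge1}t^{-3/2}\le3$ and $\sum_{t\ge1}\beta^{2t}\le b$, the last term of (6) is at most $\frac12Q_T+3\alpha A^2\gamma_0^2+\alpha bG^2$. Rearranging proves (a). ∎

**Part (b).** Let $u_t=\alpha_t(1-W_t)h_t$. Then $\alpha_t\langle h_t,e_t\rangle=\langle u_t,r_t\rangle$ and $\|u_t\|\le\alpha G$. By (3), $\|h_{t+1}-h_t\|\le\sqrt2LG\alpha_t$. Changing the three factors of $u_t$ one at a time gives

$$
\|u_{t+1}-u_t\|\le G(\alpha_t-\alpha_{t+1})+\alpha G\|W_{t+1}-W_t\|_1+\sqrt2LG\alpha_t^2 .
$$

By Lemma 3.2, the last term of (6) is at most $bG^2(3\alpha+\alpha S+\sqrt2L\Lambda_T)$. This proves (b). ∎

## E. Supplement: Pairwise Independent Noise

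This appendix is needed only if independence in Assumption 2.2 is read in the weaker, pairwise sense.

**Proposition E.1.** *Both parts of Theorem 3.4 remain true if independence is replaced by $\mathbb E\langle\zeta_s,\zeta_t\rangle=0$ for $s\neq t$. One may take $C_7=(13\sigma^2+50G^2+10bG^2)L$ and some $C_8$ independent of $T$.*

*Proof.* Let $t_0$ be the first index with $L\alpha_{t_0}\le1$. Earlier indices contribute at most $t_0\alpha G^2$ to $Q_T$. We may thus assume $T\ge t_0$, and all sums below run over $t_0\le t\le T$. Define

$$
y_{t_0}=0,\qquad y_{t+1}=(1-L\alpha_t)y_t+L\alpha_t\zeta_t,\qquad x_t=\theta_t+y_t/L,\qquad v_t=\nabla f(x_t).
$$

Since $\|\zeta_t\|\le2G$, we have $\|v_t-h_t\|\le\|y_t\|\le2G$. Also

$$
x_{t+1}-x_t=-\alpha_t(h_t+y_t-e_t),
$$

which has norm at most $5G\alpha_t$.

The vector $y_t$ is a linear combination of earlier noise terms with deterministic coefficients, so $\mathbb E\langle y_t,\zeta_t\rangle=0$. Hence

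$$
\mathbb E\|y_{t+1}\|^2\le(1-L\alpha_t)\mathbb E\|y_t\|^2+L^2\sigma^2\alpha_t^2,
$$

and summing gives $\sum\alpha_t\mathbb E\|y_t\|^2\le L\sigma^2\Lambda_T$. Next,

$$
\langle v_t,h_t+y_t\rangle\ge\|h_t\|^2-2\|h_t\|\|y_t\|-\|y_t\|^2\ge\tfrac12\|h_t\|^2-3\|y_t\|^2 .
$$

Smoothness along $(x_t)$ therefore gives

$$
\tfrac12\sum\alpha_t\mathbb E\|h_t\|^2\le\mathbb Ef(\theta_{t_0})-\inf f+\big(3\sigma^2+\tfrac{25}2G^2\big)L\Lambda_T+\mathbb E\sum\alpha_t\langle v_t,e_t\rangle.\tag{7}
$$

Here $\mathbb Ef(\theta_{t_0})$ is finite because $\theta_{t_0}$ is bounded.

In case (a), use $\langle v_t,e_t\rangle\le\frac14\|h_t\|^2+\frac14\|y_t\|^2+2\|e_t\|^2$. By Lemma 3.1, $\sum\alpha_t\|e_t\|^2$ has a deterministic bound independent of $T$. Rearranging (7) gives the claim with $C_7=(13\sigma^2+50G^2)L$.

In case (b), apply Lemma 3.2 with $u_t=\alpha_t(1-W_t)v_t$ for $t\ge t_0$ and $u_t=0$ before. We have $\|v_t\|\le3G$ and $\|v_{t+1}-v_t\|\le5LG\alpha_t$, and the jump of $u_t$ at $t_0$ has norm at most $3\alpha G$. As in Appendix D, the last term of (7) is at most $bG^2(12\alpha+3\alpha S+5L\Lambda_T)$. This gives the claim with $C_7=(6\sigma^2+25G^2+10bG^2)L$.

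Both values of $C_7$ are at most the one stated. ∎
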